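# Exact scenario approximations of convex piecewise linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo sampling finds the exact solution of a convex piecewise linear stochastic program from a number of scenarios roughly proportional to its condition number. We determine how much can be saved by any other choice of scenarios and weights that does not depend on the first-stage cost vector. For 1-Lipschitz integrands in $m$ variables and costs of norm at most one, consider the solutions of sharpness $\gamma$ at which the directional derivatives deviate from their means by at most $\sigma\le 2$. Their condition numbers are at most $K=\sigma^2/\gamma^2$. For fixed $m$ and large $K$, the number of original scenarios needed to reproduce all of these solutions is, in the worst case, of order $K\log\big(1+\sqrt{\gamma^{3-m}/\sigma^3}\big)$. For constant $\sigma$ this is $K^{1/2}$, $K^{3/4}$, $K$ and $K\log K$ when $m=1$, $2$, $3$ and $m\ge4$, respectively. For $m\ge3$ we also construct problems on which no cost-independent method, even one that creates new scenarios, improves on independent sampling by more than an absolute factor.

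**Key words.** stochastic programming – condition number – scenario generation – sharp minima – discrepancy theory

## 1. Introduction

We study the family of stochastic programs

$$\operatorname*{Min}_{x\in S}\ \big\{c^Tx+f(x)\big\},\qquad f(x):=\mathbb E_P[h(x,\boldsymbol\xi)],\tag{1.1}$$

indexed by the first-stage cost $c\in\mathbb R^m$. The triple $(S,h,P)$ is called a *model* if it satisfies the following assumptions.

(A1) The support $\Xi$ of $P$ is a finite subset of a Euclidean space.

(A2) Each $h(\cdot,\xi)$, $\xi\in\Xi$, is a convex piecewise linear function on $\mathbb R^m$ with Lipschitz constant at most one.

(A3) $S\subset\mathbb R^m$ is a nonempty polyhedron.

The Lipschitz bound only fixes the unit of cost. A scenario generation method replaces $P$ by a probability distribution $Q$ with few atoms, which leads to the problem

$$\operatorname*{Min}_{x\in S}\ \big\{c^Tx+f_Q(x)\big\},\qquad f_Q(x):=\mathbb E_Q[h(x,\boldsymbol\xi)].\tag{1.2}$$

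If (1.1) has a unique solution $x_c$, and $x_c$ is also the unique solution of (1.2), we call $Q$ *exact* for $c$.

Shapiro and Homem-de-Mello [14] proved that the empirical distribution of an i.i.d. sample fails to be exact with exponentially small probability. Shapiro, Homem-de-Mello and Kim [15] related the necessary sample size to a condition number, which we take in the form

$$\kappa:=\sup_{d\in T_S(x_c)\setminus\{0\}}\frac{\operatorname{Var}[h'_{\boldsymbol\xi}(x_c,d)]}{[c^Td+f'(x_c,d)]^2}.\tag{1.3}$$

(In [15] the maximum is over a finite set of directions.) Their estimates of the sample size are proportional to $\kappa$. They end by asking what variance reduction does to the convergence of solutions. In their experiments Latin hypercube sampling helped greatly on one problem. On another it reduced the variance of function values about 200 times and left the frequencies of the solutions nearly unchanged.

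There is certainly room for improvement in some problems. In the median example of [15], with $r$ equally likely points, $\kappa=r^2-1$, whereas a stratified sample of size $r$ is exact. Our question is how much of this square-root saving survives in general, when the best possible scenarios and weights are used.

The question needs one restriction. Suppose that $S=\mathbb R^m$ and that $Q$ may be tailored to $c$. Take $m+1$ points of $\partial f(x_c)$ whose convex hull has $-c$ in its interior, and write each as the mean of a random subgradient. By Carathéodory's theorem, $m^2+m+1$ scenarios preserve these means and are therefore exact (compare Hanneke et al. [4]). This construction presupposes the solution. We therefore let $Q$ depend on the whole model, but not on $c$. This covers Monte Carlo, stratified, Latin hypercube and quasi-Monte Carlo sampling, as well as any scenario reduction based on $h$ and $P$.

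We find the worst-case number of scenarios in every fixed dimension, up to constant factors (Theorem 1). A polynomial saving is possible with one or two variables. With three or more it is impossible in the worst case, even if exactness is required only with probability $2/3$ for each cost separately (Theorem 2).

Earlier results on exactness that we know of concern particular sampling schemes. Nonasymptotic estimates for i.i.d. samples are given in Shapiro, Dentcheva and Ruszczyński [13, Section 5.3]. Homem-de-Mello [6] transferred pointwise convergence rates to solutions under non-i.i.d. sampling. Drew and Homem-de-Mello [1] showed that the Monte Carlo large deviations bound remains valid for Latin hypercube samples under conditions such as monotonicity. We know of no earlier lower bound for exactness that covers arbitrary schemes.

Scenario reduction [2], quasi-Monte Carlo theory [5] and discrepancy-based coresets [7] control the error in function values. That error does not decide exactness, because $\kappa$ puts no lower bound on the distance between neighboring vertices. One has to control subgradients, and Tian and Royset [17] showed that subdifferentials of convex functions of two variables obey no uniform law of large numbers. The main new ingredient of our upper bound is a packing estimate for subgradients *at sharp minima* (Proposition 1). We combine it with the partial coloring method of Beck and Spencer [16], in the chaining form used by Matoušek [10, 11]. Our examples place independent kinks on disjoint caps of a sphere, an idea found in Feldman [3]; a related construction appears in [17]. The use of random set systems against sparse distributions follows Klein and Young [8].

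Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+:=\max\{t,0\}$, $t_-:=(-t)_+$, and $T_S(x)$ is the tangent cone. Directional derivatives of $f$ and $h(\cdot,\xi)$ are written $f'(x,d)$ and $h'_\xi(x,d)$. Subdifferentials are taken in $x$, and we use their standard calculus [12]. The letter $C$ stands for positive absolute constants, which may change from line to line. Constants $C_m$ and $C_a$ depend only on the subscript.

## 2. Scenario number

According to [15], conditioning reflects both the flatness of the objective and the variability of the problem. We give each a parameter. Let $\gamma>0$ and $0<\sigma\le2$.

**Definition 1.** *A cost $c$ with $\|c\|\le1$ is* admissible *if (1.1) has a solution $x_c$ such that*

$$c^Td+f'(x_c,d)\ge\gamma\|d\|\qquad\text{for all } d\in T_S(x_c),\tag{2.1}$$

$$|h'_\xi(x_c,d)-f'(x_c,d)|\le\sigma\|d\|\qquad\text{for all } d\in\mathbb R^m,\ \xi\in\Xi.\tag{2.2}$$

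*The* scenario number *$N^*(m,\sigma,\gamma)$ is the least $N$ such that every model in $m$ variables has a distribution on $\Xi$, with at most $N$ atoms, that is exact for all admissible costs.*

Every unique solution satisfies (2.1) for some $\gamma$, and (2.2) always holds with $\sigma=2$. Put

$$K:=\frac{\sigma^2}{\gamma^2},\qquad \rho:=\sqrt{\frac{\gamma^{3-m}}{\sigma^3}}.$$

An admissible cost has $\kappa\le K$. From now on we assume that $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. In particular, $\gamma\le2/\sqrt{K_0}$ is small.

**Theorem 1.** *Let $0<\sigma\le2$ and $K\ge K_0$.*

(a) *For every $m\ge1$,*

$$C_m^{-1}K\log(1+\rho)\ \le\ N^*(m,\sigma,\gamma)\ \le\ C_mK\log(1+\rho).$$

(b) *For $m\ge4$ we have $N^*\ge C^{-1}mK\log(1/\gamma)$. In every model, an i.i.d. sample of size at least $CmK\log(1/\gamma)$ is exact for all admissible costs at once with probability at least $0.95$.*

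When $\sigma=2$, so that only sharpness is assumed, part (a) reads as follows.

| number of variables | $1$ | $2$ | $3$ | fixed $m\ge4$ |
|---|---|---|---|---|
| order of $N^*$ | $K^{1/2}$ | $K^{3/4}$ | $K$ | $K\log K$ |

The bounds involve neither the size of $\Xi$ nor the number of linear pieces. The next result shows that, apart from the logarithm, the lower bound does not come from asking for all costs at once.

**Theorem 2.** *Let $m\ge1$, $0<\sigma\le2$ and $K\ge K_0$. There are a model with $S=\mathbb R^m$ and a finite list of admissible costs with the following properties.*

(a) *Every distribution on $\Xi$ with at most $C^{-1}K\min\{1,\rho\}$ atoms is exact for fewer than two thirds of the listed costs.*

(b) *For each listed cost, an i.i.d. sample of size at least $2K$ is exact with probability at least $0.95$.*

(c) *If $m\ge3$, one can arrange in addition that $h$ is jointly convex and piecewise linear in $(x,\xi)$, that $K/162\le\kappa\le K$ for each listed cost, and that the conclusion of* (a) *holds for every distribution with at most $C^{-1}K$ atoms, whether or not they lie in $\Xi$.*

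Theorem 2 applies to randomized methods by averaging. If the law of a random $Q$ with so few atoms does not depend on $c$, then some listed cost is solved exactly with probability below $2/3$. Part (c) also covers methods that create new scenarios, such as quantization and moment matching. For $m\ge3$, therefore, the proportionality to $\kappa$ found in [15] cannot be improved in general by any cost-independent method.

The upper bounds are proved in Section 3, and the lower bounds in Section 4. The rest of this section contains the geometric part of the argument.

We first remove the constraints. Let $c$ be admissible, let $z\in\mathbb R^m$, and let $p$ be the projection of $z$ onto $S$. The objective is 2-Lipschitz and $\gamma\le1$, so

$$c^Tz+f(z)+3\|z-p\|\ \ge\ c^Tp+f(p)+\|z-p\|\ \ge\ c^Tx_c+f(x_c)+\gamma\|z-x_c\|.$$

Adding $3\operatorname{dist}(x,S)$ to $h$ changes neither (2.2) nor $f_Q-f$. If $x_c$ is the unique unconstrained minimizer of the penalized approximation, it is the unique solution of (1.2). **Until the end of Section 3, $h$ and $f$ include this penalty.** They are convex and 4-Lipschitz, and $\partial f(x_c)$ contains the ball of radius $\gamma$ about $-c$. Piecewise linearity will not be needed.

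Let $X$ be the set of the points $x_c$ with $c$ admissible. For each $x\in X$ choose any subgradients $g_x(\xi)\in\partial h(x,\xi)$, and put

$$y_x:=\mathbb E_P[g_x]\in\partial f(x),\qquad D_x:=\max_{y\in\partial f(x)}\|y-y_x\|=\max_{\|d\|=1}\big[f'(x,d)-y_x^Td\big].$$

Then $\gamma\le D_x\le8$. The set $X$ may have as many as order $\gamma^{-m}$ points. We show that the number of substantially different random vectors $g_x$ is smaller than this by a factor $\gamma$.

**Proposition 1.** (a) *We have $|X|\le(4/\gamma)^m$ and $\sum_{x\in X}D_x\le C_m\gamma^{1-m}$.*

(b) *If $\delta>0$, and $Y\subset X$ is such that $\mathbb E_P\|g_x-g_{x'}\|>\delta$ for all distinct $x,x'\in Y$, then $|Y|\le1+C_m\gamma^{1-m}/\delta$.*

*Proof.* We use the following fact.

(V) A convex set of diameter at least $D$ that contains a ball of radius $\gamma$ has volume at least $D\gamma^{m-1}/C_m$.

Indeed, such a set contains a cone of height at least $D/3$ over a central section of the ball.

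If $y$ is interior to $\partial f(x)$, then $x$ is the only minimizer of $f(z)-y^Tz$. Hence the sets $\partial f(x)$ have disjoint interiors. They lie in the ball of radius 4, so (a) follows by comparing volumes.

For (b), define

$$\varphi_x(v):=f(x+v)-f(x)-y_x^Tv\ge0,\qquad\omega_x(r):=r^{-1}\max_{\|v\|\le r}\varphi_x(v).$$

The function $\omega_x$ is continuous on $(0,\infty)$. By Dini's theorem it tends to $D_x$ as $r\downarrow0$.

Let $z\in\mathbb R^m$, $g(\xi)\in\partial h(z,\xi)$ and $y:=\mathbb E_P[g]$. We claim that for all $r>0$,

$$\mathbb E_P\|g_x-g\|\le2m\Big(\omega_x(r)+\frac{\Delta}{r}\Big),\qquad\Delta:=f(x)-f(z)-y^T(x-z).\tag{2.3}$$

The function $u_\xi(w):=h(w,\xi)-h(z,\xi)-g(\xi)^T(w-z)$ is convex and nonnegative, and $g_x(\xi)-g(\xi)$ is a subgradient of it at $x$. Therefore, for each coordinate vector $e_i$,

$$r\,\big|e_i^T(g_x(\xi)-g(\xi))\big|\le u_\xi(x+re_i)+u_\xi(x-re_i).$$

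Moreover, $\mathbb E_P[u_{\boldsymbol\xi}(x+v)]=\varphi_x(v)+\Delta+(y_x-y)^Tv$. The linear terms for $v=\pm re_i$ cancel, and summing over $i$ gives (2.3).

Put $\theta:=\delta/(8m)$. By (a), at most $C_m\gamma^{1-m}/\theta$ points have $D_x\ge\theta$. Consider $x\in Y$ with $D_x<\theta$. If $\omega_x(r)<\theta$ for all $r$, apply (2.3) with $g=g_{x'}$ and let $r\to\infty$. This gives $\mathbb E_P\|g_x-g_{x'}\|\le2m\theta$ for all $x'\in X$, so $Y=\{x\}$.

We may thus assume that each such $x$ has a radius $r=r_x$ with $\omega_x(r)=\theta$. Consider the approximate subdifferential

$$W_x:=\{y:\ f(x+v)\ge f(x)+y^Tv-\theta r\ \text{ for all } v\}.$$

It is convex, contains $\partial f(x)$, and lies in the ball of radius 4.

We show that its diameter is at least $\theta$. Let $re$, with $\|e\|=1$, maximize $\varphi_x$ over the ball of radius $r$, and let $p\in\partial\varphi_x(re)$. For $\|v\|\le r$,

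$$\theta r\ge\varphi_x(v)\ge\theta r+p^T(v-re).$$

Hence $p=\lambda e$ with $\lambda\ge0$, and $v=0$ gives $\lambda\ge\theta$. It follows that $\varphi_x(v)\ge\theta e^Tv-\theta r$ for all $v$: use the subgradient inequality when $e^Tv\ge r$, and $\varphi_x\ge0$ otherwise. Thus $y_x$ and $y_x+\theta e$ both belong to $W_x$. By (V), the volume of $W_x$ is at least $\theta\gamma^{m-1}/C_m$.

Finally, suppose that $y$ is interior to both $W_x$ and $W_{x'}$. Then $f(z)-y^Tz$ is coercive and has a minimizer $z$. So $y=\mathbb E_P[g]$ for some $g(\xi)\in\partial h(z,\xi)$. Since $y\in W_x$, we have $\Delta\le\theta r_x$ in (2.3), and hence $\mathbb E_P\|g_x-g\|\le4m\theta$. The same holds for $x'$, with its own radius. Therefore $\mathbb E_P\|g_x-g_{x'}\|\le\delta$, which forces $x=x'$. The sets $W_x$ thus have disjoint interiors, and comparing volumes proves (b). □

## 3. Estimation of the number of scenarios

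We begin with a general tool that turns a packing estimate into a small set of scenarios. It is a weighted version of the arguments in [10, 11]. We include a proof because our packing estimate holds only for the one distribution $P$.

We use the partial coloring theorem of Lovett and Meka [9, Theorem 4 of the arXiv version], with its approximation parameter sent to zero by compactness.

(LM) If $v_j\in\mathbb R^n$ and $\lambda_j\ge0$ are finitely many vectors and numbers with $\sum_je^{-\lambda_j^2/16}\le n/16$, then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\chi^Tv_j|\le\lambda_j\|v_j\|$ for all $j$.

Call a set of functions *$\delta$-separated* if their pairwise distances in $L_1(P)$ exceed $\delta$.

**Proposition 2.** *Let $a,A\ge1$ and $0<\eta\le1/2$. Let $G$ be a set of at most $A\eta^{-a}$ functions $\Xi\to[-1,1]$. Suppose that for each $\delta\in(0,1]$ its $\delta$-separated subsets have at most $A\delta^{-a}$ elements. If $N\ge64$ and*

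$$N\eta^2\ge C_a\log\big(1+(A/N)^{1/a}\big),\tag{3.1}$$

*then some distribution $Q$ on $\Xi$ with at most $N$ atoms satisfies $|\mathbb E_Qg-\mathbb E_Pg|\le\eta$ for all $g\in G$.*

*Proof.* Let $J$ be the largest integer with $2^{-J}\ge\eta$. For $0\le k<J$ let $G_k$ be a maximal $2^{-k}$-separated subset of $G$, and let $G_J:=G$. Put $U_0:=G_0$. For $k\ge1$, form $U_k$ by subtracting from each element of $G_k$ a nearest element of $G_{k-1}$. Every $g\in G$ is then a sum $u_0+\dots+u_J$ with $u_k\in U_k$. Enlarge $U_k$ by the absolute values of its elements. With $A':=2^{a+1}A$ we have

$$|U_k|\le A'2^{ak},\qquad |u|\le2,\qquad\mathbb E_P|u|\le2^{1-k}\quad(u\in U_k).$$

Starting from $Q=P$, we remove atoms in rounds while maintaining

$$\mathbb E_Q|u|\le2^{2-k}\qquad(u\in U_k,\ 0\le k\le J).\tag{3.2}$$

Suppose that $Q$ has $n>N$ atoms $\xi_i$, with weights $w_i$. The set $I:=\{i:w_i\le2/n\}$ has at least $n/2$ elements. Put

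$$t:=(256A'/n)^{1/a},\qquad\lambda_k:=4\sqrt{(a+1)\,[\log(2^kt)]_+}.$$

Then

$$1+\sum_k|U_k|e^{-\lambda_k^2/16}\le1+\frac n{256}\sum_k\min\{2^kt,(2^kt)^{-1}\}\le1+\frac n{64}\le\frac{|I|}{16}.$$

Apply (LM) to the vector $(w_i)_{i\in I}$ with threshold zero, and to the vectors $(w_iu(\xi_i))_{i\in I}$, $u\in U_k$, with thresholds $\lambda_k$. After changing the sign of $\chi$ if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$. The result is a probability distribution with at most $7n/8$ atoms.

By (3.2), the expectation of $u\in U_k$ changes by at most

$$\lambda_k\Big(\frac2n\,\mathbb E_Q[u^2]\Big)^{1/2}\le4\lambda_k\sqrt{2^{-k}/n}.$$

We have $\sum_k\lambda_k2^{-k/2}\le C_a\sqrt{\log(1+t)}$. For $t\ge1$ this follows from $\log(2^kt)\le(k+1)\log(1+t)$. For $t<1$ only the terms with $2^{-k}<t$ are nonzero, and they add up to at most $C_a\sqrt t$. Thus the bounds for one round, summed over $k$, total at most

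$$C_a\,n^{-1/2}\sqrt{\log\big(1+(A/N)^{1/a}\big)}.$$

The successive values of $n$ decrease geometrically and exceed $N$, so the sum of $n^{-1/2}$ over the rounds is at most $16N^{-1/2}$. If the constant in (3.1) is large enough, the accumulated bound never exceeds $\eta$. Since $\eta\le2^{-k}$ for $k\le J$, this preserves (3.2) after every round. When the process stops, it also gives the assertion. □

We now prove the upper bound in Theorem 1(a). By (2.2), the Hausdorff distance between $\partial h(x,\xi)$ and $\partial f(x)$ is at most $\sigma$ for $x\in X$. Fix a point of $\partial f(x)$, and let $g_x(\xi)$ be its projection onto $\partial h(x,\xi)$. Then $\|g_x(\xi)-y_x\|\le2\sigma$. Write

$$h'_\xi(x,d)=g_x(\xi)^Td+\psi_{x,d}(\xi),\qquad\bar\psi_{x,d}:=\psi_{x,d}-\mathbb E_P[\psi_{x,d}].\tag{3.3}$$

The remainder $\psi_{x,d}(\xi)$ is nonnegative and sublinear in $d$. For unit vectors $d$ we have $\mathbb E_P[\psi_{x,d}]\le D_x$ and $|\bar\psi_{x,d}|\le3\sigma$.

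The Lipschitz constant of a nonnegative sublinear function is its maximum on the unit sphere. This maximum is at most the sum of its values at the $2m$ points $\pm e_i$. Hence, for unit vectors $d$ and $d'$,

$$\mathbb E_P|\bar\psi_{x,d}|\le2D_x,\qquad\mathbb E_P|\bar\psi_{x,d}-\bar\psi_{x,d'}|\le4mD_x\|d-d'\|.\tag{3.4}$$

Let $a:=\max\{1,m-1\}$. Choose a $\gamma/(8D_x)$-net $\mathcal N_x$ of the unit sphere with at most $C_m(D_x/\gamma)^a$ points. Let $G$ consist of the coordinates of $g_x-y_x$ and of the functions $\bar\psi_{x,d}$, for $x\in X$ and $d\in\mathcal N_x$. Proposition 1(a) and $\gamma\le D_x\le8$ give $|G|\le C_m\gamma^{1-m-a}$.

For $0<t\le6$, a $t$-separated subset of $G$ has at most $C_m\gamma^{1-m}t^{-a}$ elements. For the coordinate functions this follows from Proposition 1(b), since centering at most doubles $L_1$ distances. For the remainders we use (3.4). All points with $D_x\le t/4$ together contribute at most one function. Any other point contributes at most $C_m(D_x/t)^a$, and Proposition 1(a) bounds the sum.

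Proposition 2 therefore applies to $G/(3\sigma)$ with

$$\eta:=\frac{\gamma}{12m\sigma},\qquad A:=C_m\gamma^{1-m}\sigma^{-a}=C_mK\rho^2\sigma^{1-a}.$$

Take $N:=C'_mK\log(1+\rho)$, with $C'_m$ large. Since $K\rho^2=\gamma^{1-m}/\sigma\ge1/2$, we have $N\ge64$. To verify (3.1), we distinguish two cases.

- If $m\le2$, then $a=1$ and $A/N\le\rho^2/\log(1+\rho)\le\rho(1+\rho)$. The logarithm in (3.1) is at most $2\log(1+\rho)$.
- If $m\ge3$, then $\rho^2\ge\sigma^{-3}\ge1/8$. Hence $A\le C_mK(1+\rho)^{2a}$ and $(A/N)^{1/a}\le(1+\rho)^2$. The logarithm in (3.1) is at most $5\log(1+\rho)$.

Since $N\eta^2=C'_m\log(1+\rho)/(144m^2)$, condition (3.1) holds in both cases. We obtain $Q$ with at most $N$ atoms and $|\mathbb E_Qg|\le\gamma/(4m)$ for all $g\in G$.

Fix $x\in X$, and let $\Lambda$ be the maximum of $\mathbb E_Q[\psi_{x,d}]$ over unit vectors $d$. Comparison with the net gives $\Lambda\le D_x+\gamma/4+\Lambda/8$, so $\Lambda\le2D_x$. For every unit vector $d$ it follows that

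$$\big|\mathbb E_Q[\psi_{x,d}]-\mathbb E_P[\psi_{x,d}]\big|\le\frac\gamma4+3D_x\cdot\frac{\gamma}{8D_x}=\frac{5\gamma}8.$$

Also $\|\mathbb E_Q[g_x]-y_x\|\le\gamma/4$. By (3.3), every admissible $c$ satisfies

$$c^Td+f_Q'(x_c,d)\ge\gamma\|d\|/8\qquad\text{for all } d\in\mathbb R^m.$$

Thus $Q$ is exact for all admissible costs, which proves the upper bound in Theorem 1(a).

The statement on i.i.d. samples in Theorem 1(b) follows by the usual union bound. Take a $\gamma/8$-net of the unit sphere with at most $(17/\gamma)^m$ points. Let $Q$ be the empirical distribution of a sample of size $N$. By (2.2), Hoeffding's inequality and Proposition 1(a), we have $|f_Q'(x,d)-f'(x,d)|\le\gamma/2$ for all $x\in X$ and all $d$ in the net, except with probability at most

$$2\,(68/\gamma^2)^m\,e^{-N/(8K)}.$$

This is at most $0.05$ for $N\ge CmK\log(1/\gamma)$. The difference of the derivatives is 2-Lipschitz in $d$, so it is then at most $3\gamma/4$ on the whole sphere. Exactness follows.

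## 4. Examples

In all of our examples $S=\mathbb R^m$. The idea is to embed many quantile problems in one model, along different rays, so that a cost vector selects one of them. The same scenarios must then serve them all. The following proposition supplies quantile problems for which this is difficult.

**Proposition 3.** *There is an absolute constant $C_0\ge1$ with the following property. For every $n\ge1$ and every even $k\ge2$ there are sets $A_1,\dots,A_n\subset\{1,\dots,k\}$ such that, whenever $t\in\mathbb R$, $L>0$ and $v\in\mathbb R^k$ has at least $k/2$ coordinates equal to $-1$, the proportion $\pi$ of indices $j$ with $|t+\sum_{l\in A_j}v_l|\ge L$ satisfies*

$$\pi\ge1-(2L+1)\sqrt{2/k}-C_0\sqrt{k/n},\tag{4.1}$$

$$\pi\ge C_0^{-1}e^{-C_0L^2/k}-C_0\sqrt{k/n}\qquad\text{if } L\le k/16.\tag{4.2}$$

*Proof.* Draw the sets independently and uniformly. In terms of their indicator vectors, the events in question are unions of two halfspaces of $\mathbb R^k$. They form a class of VC dimension at most $Ck$. For a class of VC dimension $V$, the expected largest difference between frequencies in $n$ trials and probabilities is at most $C\sqrt{V/n}$ [18, Theorem 8.3.23]. We can thus fix sets for which all these differences are at most $C_0\sqrt{k/n}$.

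It remains to bound the probabilities. Choose $k/2$ coordinates with $v_l=-1$, and condition on the membership of all the others. The sum becomes $t'-Z$, where $Z$ is binomial with parameters $k/2$ and $1/2$. Each value of $Z$ has probability at most $\sqrt{2/k}$, which gives (4.1). By symmetry, $\Pr(|t'-Z|\ge L)\ge\Pr(Z\ge k/4+L)$. The standard lower estimate for binomial tails bounds this below by $C^{-1}e^{-CL^2/k}$ for $L\le k/16$, which gives (4.2). □

Let $u_1,\dots,u_{n_0}$ be a maximal set of unit vectors with pairwise distances at least $13\gamma$. The balls of radius $13\gamma$ about them cover the sphere. Projecting onto a hyperplane and comparing volumes gives $n_0\ge(13\gamma)^{1-m}$. Fix a polyhedral norm with $\|\cdot\|\le\|\cdot\|_*\le2\|\cdot\|$, and put

$$h_0(x):=\max_j\Big\{\tfrac13u_j^Tx+\gamma\big\|x-(u_j^Tx)u_j\big\|_*\Big\}.$$

Its Lipschitz constant is at most $1/3+2\gamma\le2/3$. Near a point $tu_j$ with $t>0$, only the $j$th term is active. Indeed, a term whose vector lies at distance $\delta\ge13\gamma$ from $u_j$ has value at most $t(1/3-\delta^2/6+2\gamma\delta)<t/3$ at that point.

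### The first example

Put

$$I:=\lceil1/\sigma\rceil,\qquad s:=\frac1{3I},\qquad\varepsilon:=\frac\gamma s,\qquad n:=In_0.$$

Then

$$\frac\sigma9\le s\le\frac\sigma3,\qquad\frac K{81}\le\varepsilon^{-2}\le\frac K9,\qquad n\ge13^{1-m}K\rho^2.\tag{4.3}$$

The example has two more parameters: an even integer $k\ge2$, and a positive integer $B\le1/(6\varepsilon)$. Index the $n$ sets of Proposition 3 as $A_{ij}$, with $i\le I$ and $j\le n_0$.

The scenarios are labelled and form $B$ blocks. Each scenario assigns a level $\nu_{ij}\in\{1,\dots,2B\}$ to every pair $(i,j)$. Block $b$ consists of:

- two *heavy* scenarios of probability $1/(3B)$ each, one with all levels equal to $2b-1$ and one with all levels equal to $2b$;
- $k$ *light* scenarios $l=1,\dots,k$ of probability $p:=1/(3Bk)$ each, with $\nu_{ij}=2b-1$ if $l\in A_{ij}$ and $\nu_{ij}=2b$ otherwise.

Define

$$t(i,\nu):=1+\gamma^2\,\frac{2B(i-1)+\nu}{2BI}\in(1,1+\gamma^2],\qquad\xi_{ij}:=t(i,\nu_{ij}),$$

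$$h(x,\xi):=h_0(x)+s\sum_{i=1}^I\Big[\max_j\,(u_j^Tx-\xi_{ij})\Big]_+.\tag{4.4}$$

Assumptions (A1)–(A3) hold.

Consider the point $x=t(i,\nu)u_j$. For $j'\ne j$ we have $u_{j'}^Tx\le(1+\gamma^2)(1-84\gamma^2)<1$, so only the index $j$ matters near $x$. In the sum in (4.4), the terms before the $i$th are locally affine, and the terms after it vanish locally. Take the cost

$$c=-\big(\tfrac13+s(i-1)+sq\big)u_j,\qquad0\le q\le1,$$

which has norm at most $2/3$. Write $d=\alpha u_j+d^\perp$ with $d^\perp\perp u_j$. For every distribution $Q$ on $\Xi$,

$$c^Td+f_Q'(x,d)=\gamma\|d^\perp\|_*+s\alpha_+\big[Q(\nu_{ij}\le\nu)-q\big]+s\alpha_-\big[q-Q(\nu_{ij}<\nu)\big].\tag{4.5}$$

Applying this to point masses shows that (2.2) holds at $x$.

For each triple $(i,j,b)$ let $F:=P(\nu_{ij}\le2b-1)$. We list two costs, given by

$$(q,\nu)=(F-\varepsilon,\,2b-1)\qquad\text{and}\qquad(q,\nu)=(F+\varepsilon,\,2b).$$

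Each level has probability at least $1/(3B)\ge2\varepsilon$. So for $Q=P$ both brackets in (4.5) are at least $\varepsilon$, and the listed costs are admissible with $x_c=t(i,\nu)u_j$.

By piecewise linearity, $Q$ is exact for a listed cost if and only if both brackets are positive. For an i.i.d. sample of size $N\ge2K$, Chebyshev's inequality bounds the probability of failure by $1/(2N\varepsilon^2)\le1/36$. This proves Theorem 2(b).

If $Q$ is exact for both costs of $(i,j,b)$, then $|Q(\nu_{ij}\le2b-1)-F|<\varepsilon$. Let $w_l$ be the weights that $Q$ gives to the light scenarios of block $b$, and put $v_l:=w_l/p-1$. Dividing by $p$, we get

$$\Big|t_b+\sum_{l\in A_{ij}}v_l\Big|<L:=3Bk\varepsilon.\tag{4.6}$$

Here $t_b$ accounts for the earlier blocks and the first heavy scenario of block $b$. It does not depend on $(i,j)$. Call the block *sparse* if at most $k/2$ of the $w_l$ are positive. Proposition 3 applies to every sparse block.

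To prove Theorem 2(a), put $C_1:=(200C_0)^2$, and let $k$ be the largest even integer not exceeding $\min\{n,\varepsilon^{-2}\}/C_1$.

Suppose first that $k\ge40000$, and take $B:=\lfloor1/(200\varepsilon\sqrt k)\rfloor\ge1$. Then $L\le0.015\sqrt k$, and (4.1) gives $\pi\ge0.9$. Hence $Q$ fails for at least 45% of the costs of each sparse block. If $Q$ has at most $Bk/8$ atoms, then at least three quarters of the blocks are sparse, and $Q$ fails for more than one third of all listed costs. Moreover,

$$\frac{Bk}8\ge\frac{\sqrt k}{3200\,\varepsilon}\ge C^{-1}\min\{\sqrt{nK},K\}.\tag{4.7}$$

If $k<40000$, then $n\le C$, because $K_0$ is large. In this case use $k=2$ and $B=\lfloor1/(6\varepsilon)\rfloor$ instead. Both brackets in (4.5) can be positive only if $Q(\nu_{ij}=\nu)>0$, and this requires an atom in block $b$. A distribution with at most $B/2$ atoms is therefore exact for at most half of the costs. The number $B/2$ is again at least the right side of (4.7).

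For $m\le2$, (4.3) gives $n\ge K\rho^2/13$. For $m\ge3$ it gives

$$n/K\ge(13\gamma)^{3-m}/1352\ge1/1352.\tag{4.8}$$

Together with (4.7), these bounds prove Theorem 2(a).

To obtain the logarithm in Theorem 1, suppose that $\Lambda:=\log(n\varepsilon^2)$ exceeds a large absolute constant. Take $B=1$, and let $k$ be the largest even integer not exceeding $\Lambda/(36C_0\varepsilon^2)$. Now $L=3k\varepsilon\le k/16$, and (4.2) yields

$$\pi\ge C_0^{-1}e^{-\Lambda/4}-C_0\sqrt\Lambda\,e^{-\Lambda/2}>0.$$

So (4.6) fails for some pair $(i,j)$ if the block is sparse. A distribution that is exact for all admissible costs must therefore have more than $k/2\ge C^{-1}K\Lambda$ atoms. For smaller $\Lambda$ we use (4.7). In both cases,

$$N^*(m,\sigma,\gamma)\ge C^{-1}K\log\big(1+\sqrt{n/K}\big).$$

By (4.3) and concavity of the logarithm, this is the lower bound of Theorem 1(a). For $m\ge4$ and small $\gamma$, (4.8) gives $\log(n/K)\ge C^{-1}m\log(1/\gamma)$. This is the lower bound of Theorem 1(b), and the proof of Theorem 1 is complete.

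The values of (4.4) in two scenarios differ by at most $\gamma^2/3$, uniformly in $x$. A single scenario thus approximates the objective very well, although many are needed for its minimizers. This is an extreme form of the contrast between values and solutions observed in [15].

### The second example

We now prove Theorem 2(c), by making scenarios outside $\Xi$ useless. Let $m\ge3$, and put

$$s:=\sigma/6,\qquad\varepsilon:=\gamma/s=6/\sqrt K,\qquad n:=\lfloor n_0/2\rfloor\ge C^{-1}K.$$

Again let $k$ be the largest even integer not exceeding $\min\{n,\varepsilon^{-2}\}/C_1$. Then $k\ge C^{-1}K\ge40000$. Take sets $A_1,\dots,A_n$ from Proposition 3.

Let $\Xi$ be the vertex set of the standard simplex in $\mathbb R^{k+2}$. Two heavy vertices have probability $1/3$ each, and $k$ light vertices have probability $1/(3k)$ each. For $j\le n$, let $\Gamma_j$ be the face spanned by the first heavy vertex and the light vertices in $A_j$. Let $\Gamma_{n+j}$ be the face spanned by the remaining vertices. With $\operatorname{dist}_1$ denoting distance in the $\ell_1$ norm, define for all $\xi\in\mathbb R^{k+2}$

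$$h(x,\xi):=h_0(x)+s\Big[\max_{j\le2n}\big(u_j^Tx-1+\gamma^2\operatorname{dist}_1(\xi,\Gamma_j)\big)\Big]_+.$$

This function is 1-Lipschitz in $x$, and it is jointly convex and piecewise linear. It is therefore the value of a second-stage linear program with fixed matrices and a random right-hand side.

The distances from any $\xi$ to two faces differ by at most 2, whereas $u_{j'}^Tu_j\le1-84\gamma^2$ for $j'\ne j$. Hence, for every $\xi$, only the $j$th term of the inner maximum is active near $x=u_j$. List the $2n$ costs

$$c_j:=-\Big(\tfrac13+s\big[1-P(\Gamma_j)+\varepsilon\big]\Big)u_j.$$

For every finitely supported distribution $Q$ on $\mathbb R^{k+2}$,

$$c_j^Td+f_Q'(u_j,d)=\gamma\|d^\perp\|_*+s\alpha_+\big[P(\Gamma_j)-\varepsilon\big]+s\alpha_-\big[Q(\Gamma_j)-P(\Gamma_j)+\varepsilon\big].$$

Since $1/3\le P(\Gamma_j)\le2/3$, these costs are admissible, and Chebyshev's inequality gives property (b) as before. The direction $d=-u_j$ in (1.3) shows that $\kappa\ge(2/9)\varepsilon^{-2}=K/162$. Exactness for $c_j$ is equivalent to

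$$Q(\Gamma_j)>P(\Gamma_j)-\varepsilon.\tag{4.9}$$

Move each atom of $Q$ that lies in the simplex to a vertex of the smallest face containing it. Move all other atoms to arbitrary vertices. The resulting distribution $Q'$ on $\Xi$ has no more atoms than $Q$, and $Q'(\Gamma_j)\ge Q(\Gamma_j)$ for all $j$.

The faces $\Gamma_j$ and $\Gamma_{n+j}$ partition $\Xi$. So if $Q$ is exact for both $c_j$ and $c_{n+j}$, then (4.9) gives $|Q'(\Gamma_j)-P(\Gamma_j)|<\varepsilon$. This is (4.6) for $Q'$, with $B=1$ and $L=3k\varepsilon\le0.015\sqrt k$. By (4.1), any $Q$ with at most $k/2$ atoms fails for at least 45% of the listed costs. This completes the proof of Theorem 2.

## 5. Conclusions

The linear dependence on the condition number found in [15] is not a defect of independent sampling. With three first-stage variables there are already two-stage linear programs on which every cost-independent method needs order $\kappa$ scenarios. With four or more variables, independent sampling is optimal in the worst case, up to an absolute factor, even for reproducing all admissible solutions at once.

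With one or two variables, convexity limits the number of different ways in which the scenarios can act on sharp solutions. Theorem 1 shows that $o(K)$ scenarios suffice in every model precisely when $\rho\to0$. This means $\sigma^3\gg\gamma^2$ for $m=1$, and $\sigma^3\gg\gamma$ for $m=2$.

These are worst-case statements. The second stage of our examples grows with $K$, so they do not exclude large gains from variance reduction in a fixed model. The distributions of Section 3 are built from the full list of scenarios and sharp solutions, and we do not offer them as a practical method. Finally, since $\kappa\le K$, our lower bounds apply to the class of problems with condition number at most $K$, but our upper bounds use the uniform estimate (2.2). We do not know whether the upper bound in Theorem 1(a) remains true when (2.2) is replaced by the corresponding bound on the variance.
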